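# Running-Time Bounds for Online Portfolio Selection with an Arbitrary Combination Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

In *online portfolio selection with a combination constraint*, the assets held in each round must lie in a member of a given family $\mathcal S\subseteq 2^{[d]}$. The known algorithm runs one learner for each of the $N$ maximal members of $\mathcal S$. We ask for which families this enumeration can be avoided, and consider two cases. (i) Suppose that the maximal members have a common size $k$. Under a non-uniform Strong Exponential Time Hypothesis, time $N^{1-o(1)}$ is then necessary, up to polynomial factors, for *every* matroid and for *every* family with $\log N=\omega(\sqrt{k\log d})$. No family with $N=d^{\omega(\log d)}$ admits a polynomial-time algorithm. (ii) If the sizes may differ, exponentially large families can be easy. We construct a hard family of $2^{\Omega(d)}$ sets that admits regret $O(d^{3/2}\sqrt T)$ in polynomial time once polynomially many larger sets are added, although almost all of the original sets remain maximal.

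## 1 Introduction

Online portfolio selection [3] asks a learner to divide its wealth among $d$ assets, round after round, and to grow almost as fast as the best constant division. Ito et al. [11] introduced a version in which only certain combinations of assets can be held together. A family $\mathcal S\subseteq2^{[d]}$ is fixed, and for $S\subseteq[d]$ we write

$$\Delta^S=\Big\{\mathbf x\ge \mathbf 0\ \Big|\ \sum_i x_i\le1,\ \mathrm{supp}(\mathbf x)\subseteq S\Big\}.$$

In round $t$, the learner chooses $S_t\in\mathcal S$ and $\mathbf x_t\in\Delta^{S_t}$, and then observes $\mathbf r_t\in[C_1,C_2]^d$. The sequence $(\mathbf r_t)$ is fixed in advance. The constants satisfy $-1<C_1<C_2$ and $C_2>0$. The regret is

$$R_T=\max_{S\in\mathcal S,\ \mathbf x\in\Delta^S}\sum_{t=1}^T\log(1+\mathbf r_t^\top\mathbf x)-\sum_{t=1}^T\log(1+\mathbf r_t^\top\mathbf x_t).$$

Only the inclusion-maximal members of $\mathcal S$ matter, and $N$ denotes their number. We call $\mathcal S$ *uniform* if they all have the same size $k$. Asymptotic statements refer to sequences of families with $d\to\infty$. A learner is *no-regret* if $\mathbf E[R_T]\le\mathrm{poly}(d)T^{1-c}$ for some constant $c>0$. It has *overhead* $\tau$ if it runs in time $\tau\cdot\mathrm{poly}(d,T)$.

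Ito et al. gave a no-regret learner with overhead $N$ for every family. For the family of all $k$-sets, they showed that polynomial time is impossible unless $\mathbf{NP}\subseteq\mathbf{BPP}$. This says nothing about other families, and with linear rewards the structure of a family is decisive: matroids, paths and matchings all admit polynomial-time learners [13]. We therefore ask: *for which families can the enumeration be avoided?*

Table 1: Lower bounds for uniform families with $N=d^{\omega(1)}$, under the hypothesis of Section 4. Overhead $N$ always suffices [11].

| Family | Necessary overhead |
|---|---|
| Any with $\log N=\omega(\sqrt{k\log d})$, e.g., $N\ge2^{\Omega(k)}$ | $N^{1-o(1)}$ |
| Bases of any matroid, or paths of any layered network | $N^{1-o(1)}$ |
| Any with $N\ge2^{d^\gamma}$ | $N^{\gamma-o(1)}$ |
| Any with $N=d^{\omega(\log d)}$ | $N^{(1-o(1))/\log_2 d}$ |
| Any, after adding $d^3$ assets exempt from the constraint | $N^{1-o(1)}$ |

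Table 2: The families of Section 3.

| Family | Maximal members | Time for no regret |
|---|---|---|
| $\mathcal F$ (uniform) | $2^{\Omega(d)}$ | $2^{\Omega(d)}$, under the same hypothesis |
| $\mathcal F$ and $\mathrm{poly}(d)$ larger sets | $2^{\Omega(d)}$ | $\mathrm{poly}(d,T)$, unconditionally |

Our answer has two parts.

- A uniform family is hard as soon as it is large, whatever its structure (Table 1). In particular, a matroid constraint admits a polynomial-time no-regret learner if and only if it has polynomially many bases.
- Without uniformity, the number of maximal members does not govern the complexity. Enlarging a hard family slightly can make it easy (Table 2).

The difficulty in the lower bounds is that the reduction cannot choose the family. We hash the members of $\mathcal S$ to truth assignments with almost no loss of entropy, using parities that each involve few assets of a member. Satisfiability then becomes the vanishing of a low-degree polynomial, which we encode in the higher moments of a market. For the upper bound, we show that a small set can beat all of the added sets only if the market carries enough information to recover it by list decoding.

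One case remains open. For general uniform families with $d^{\omega(1)}\le N\le d^{O(\log d)}$, we rule out polynomial time only under one of the additional conditions in Table 1.

## 2 Related work

Without a constraint, logarithmic regret is attainable in polynomial time [8]. For nonconvex decision sets, Suggala and Netrapalli [16] reduce online learning to approximate offline optimization, and we use their theorem. The closest work is that of Ito et al. [11], whose hardness proof reduces 3-dimensional matching to the cardinality constraint. Our hard markets are mixtures of the parity-biased distributions that they introduced for their *statistical* lower bound under bandit feedback.

For sparse linear regression, Foster, Kale and Karloff [4] proved online hardness. Gupte and Vaikuntanathan [5] showed that exhaustive search is essentially optimal offline under fine-grained conjectures. These results also concern the family of all $k$-sets.

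The idea that optimization over *any* large family is hard, by way of the Sauer–Shelah lemma [15], appears in the work of Papadimitriou, Schapira and Singer [14] on truthful mechanisms. The fourth row of Table 1 follows their route. That route loses a factor $\log d$ in the exponent, which the other rows avoid. Our hashing draws on Valiant and Vazirani [18], on sparse parity constraints [1], and on block sources [2]. Our algorithm combines an $\varepsilon$-net argument [7] with Yao's next-bit predictor [19] and list decoding. The last two are combined much as in Trevisan's extractor [17].

## 3 Upper bounds

### 3.1 Notation and the offline problem

Call $f$ *admissible* if

$$f(\mathbf x)=\sum_t a_t\log(1+\mathbf r_t^\top\mathbf x)+\mathbf c^\top\mathbf x,\qquad a_t\ge0,\quad \sum_ta_t+\|\mathbf c\|_1\le1,$$

and put $F(S)=\max_{\mathbf x\in\Delta^S}f(\mathbf x)$ for $S\subseteq[d]$. Given $\epsilon>0$, convex programming yields, deterministically and in polynomial time, a point $\mathbf x^S\in\Delta^S$ and a number $\tilde F(S)$ with

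$$F(S)-\epsilon\le\tilde F(S)\le f(\mathbf x^S).$$

This applies to every $S\subseteq[d]$, whether or not it belongs to $\mathcal S$.

### 3.2 Construction of the family

For infinitely many $m$, there is a polynomial-time constructible code $\mathcal C\subseteq\{0,1\}^m$ of size $2^{\Omega(m)}$ with the following property [6]. Given any word, all codewords that agree with it in at least $0.51m$ places can be listed in polynomial time.

Let $d=2m$, and identify the assets with $[m]\times\{0,1\}$. Define

$$S_u=\{(i,u_i)\mid i\in[m]\},\qquad\mathcal F=\{S_u\mid u\in\mathcal C\}.$$

For a sequence $\sigma$ of assets, let $B_\sigma$ be the set of assets that do *not* occur in $\sigma$. Put $s=\lceil(D_0+2)\log_2d\rceil$ and $p=10s$, where the constant $D_0=D_0(C_1,C_2)$ is fixed in Appendix A. Draw $2^{5s}=\mathrm{poly}(d)$ independent uniform sequences $\sigma\in[d]^p$, and let $\mathcal B$ consist of the corresponding sets $B_\sigma$. Our family is $\mathcal S=\mathcal F\cup\mathcal B$.

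The following property of $\mathcal B$ is the key to the analysis. It holds for functions with arbitrarily many terms, including those chosen after $\mathcal B$ is known.

**Lemma 1.** *With probability $1-o(1)$ over $\mathcal B$, the following holds for all admissible $f$ and all $\theta\in\mathbb R$. If $F(B_\sigma)\ge\theta$ for at least a $2^{-s}$ fraction of $\sigma\in[d]^{2p}$, then $F(B)\ge\theta-2^{-d}$ for some $B\in\mathcal B$.*

The proof is in Appendix A.

### 3.3 Algorithm for the enlarged family

Suppose that $S_u$ clearly beats every member of $\mathcal B$. Then so does every $B_\sigma\supseteq S_u$. By Lemma 1, however, few sets $B_\sigma$ with $\sigma\in[d]^{2p}$ can do so. Algorithm 1 uses this to recover $u$.

---

**Algorithm 1** Decoding from a set of sequences.

**Input:** A membership test for $G\subseteq[d]^{2p}$. For $\mathbf i\in[m]^{2p}$, let $Y(\mathbf i)$ be the set of $y\in\{0,1\}^{2p}$ with $((i_h,1-y_h))_{h=1}^{2p}\in G$.

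1. Draw $j\in[2p]$ and $i_h\in[m]$ for $h\ne j$, independently and uniformly.
2. For each $\pi\in\{0,1\}^{j-1}$, form a word $v^\pi\in\{0,1\}^m$. To obtain its $i$-th bit, set $i_j=i$, draw a uniform element of $Y(\mathbf i)$ with prefix $\pi$, and take its $j$-th bit. Use $0$ if there is no such element.
3. List-decode every $v^\pi$ and output all codewords found.

---

**Lemma 2.** *Let $u\in\mathcal C$. Suppose that $G$ has density at most $2^{-s}$ and contains every $\sigma\in[d]^{2p}$ with $S_u\subseteq B_\sigma$. Then Algorithm 1 outputs $u$ with probability at least $1/100$.*

Our learner follows the perturbed leader, which it finds by decoding.

---

**Algorithm 2** A learner for $\mathcal F\cup\mathcal B$.

**Input:** $T$, $\mathcal C$ and $\mathcal B$. Set $\epsilon=1/(4T^2)$ and $\eta=(dT)^{-1/2}$. In each round $t$:

1. Draw $\boldsymbol\xi\in\mathbb R^d$ with independent exponential entries of rate $\eta$. Set
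$$f(\mathbf x)=\frac{\sum_{j<t}\log(1+\mathbf r_j^\top\mathbf x)+\boldsymbol\xi^\top\mathbf x}{T+\|\boldsymbol\xi\|_1}.$$
2. If $\epsilon<2^{-d}$, set $\mathcal L=\mathcal S$ and go to Step 5.
3. Set $\theta=\max_{B\in\mathcal B}\tilde F(B)+3\epsilon$ and $G=\{\sigma\in[d]^{2p}\mid\tilde F(B_\sigma)\ge\theta\}$.
4. Run Algorithm 1 independently $\lceil100\log(1/\epsilon)\rceil$ times. Let $\mathcal L$ consist of $\mathcal B$ and the sets $S_u$ for the codewords found.
5. Choose $S_t\in\mathcal L$ maximizing $\tilde F$, and play $\mathbf x^{S_t}$.

---

**Theorem 3.** *With probability $1-o(1)$ over $\mathcal B$, both of the following hold.*

*(i) All but a $1/d$ fraction of the members of $\mathcal F$ are maximal in $\mathcal F\cup\mathcal B$. Hence $N=2^{\Omega(d)}$.*

*(ii) For every $T$ and every input sequence, Algorithm 2 achieves $\mathbf E[R_T]=O(d^{3/2}\sqrt T)$.*

Lemma 2 and Theorem 3 are proved in Appendices B and C.

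**Running time** Algorithm 1 makes $m2^{2p}=\mathrm{poly}(d)$ membership tests, each of which is one convex program, and decodes at most $2^{2p}$ words. Step 2 enumerates $\mathcal S$ only when $2^d<4T^2$. Algorithm 2 therefore runs in $\mathrm{poly}(d,T)$ time. The degree of this polynomial is large, and we make no claim of practicality.

## 4 Lower bounds

A learner may be tailored to its family, and the families in a sequence may have arbitrary sizes. We therefore use randomized RAM programs that may depend on the input size, and count program length as part of the running time. We assume the corresponding form of the Strong Exponential Time Hypothesis [9].

**Non-uniform SETH.** For every $\epsilon>0$ there is an $\ell$ such that, for all large $n$, no such program solves $\ell$-SAT on $n$ variables in time $2^{(1-\epsilon)n}$.

Our bounds also hold under bandit feedback, since a learner may ignore observations.

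### 4.1 Reduction from satisfiability

Let $k$ be the largest size of a member of $\mathcal S$. We call $\mathcal S$ *$(M,w)$-rich* if there are $I,S_0\subseteq[d]$ such that the sets

$$(S\triangle S_0)\cap I\qquad(S\in\mathcal S,\ |S|=k)$$

include at least $M$ distinct sets of size at most $w$. We may assume $w\le d$.

The reduction has two ingredients. The first is a hash function made of short parities.

**Lemma 4.** *Fix $\delta\in(0,1]$, and let $n\le d$ be large. Given $I$ and $w$, one can sample in polynomial time sets $A_1,\dots,A_n\subseteq I$ and bits $e_1,\dots,e_n$ with the following property, for an even integer $R=O(1+w/n)$. Let $\mathcal U$ be any family of at least $2^{(1+\delta)n}$ subsets of $I$ of size at most $w$, and let $y\in\{0,1\}^n$. With probability at least $2^{-\delta n}$, some $U\in\mathcal U$ satisfies*

$$|U\cap A_j|\le R\quad\text{and}\quad e_j+|U\cap A_j|\equiv y_j\pmod 2\qquad(j\in[n]).$$

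The second turns a polynomial into a market. We write $g(S)$ for the value of $g$ at the indicator vector $\mathbf 1_S$. For a random vector $\mathbf r$, we now put $f(\mathbf x)=\mathbf E[\log(1+\mathbf r^\top\mathbf x)]$ and define $F$ from $f$ as before.

**Lemma 5.** *Let $D\ge1$. Let $g$ be a polynomial in $d$ variables of degree at most $D$, with integer coefficients whose absolute values sum to $d^{O(D)}$. There are a distribution on $[C_1,C_2]^d$ that can be sampled in time $d^{O(D)}$, a number $v$, and a number $\kappa\ge d^{-O(D)}$ such that every $k$-set $S$ satisfies*

$$v-\kappa g(S)\le F(S)\le v-\kappa g(S)+\kappa/4.\tag{1}$$

Given a formula, we construct $g$ so that its zeros hash to satisfying assignments. A learner with small regret must then play a zero of $g$.

**Theorem 6.** *For every $\ell$ and $\delta\in(0,1]$ there is a constant $c'$ such that the following holds for large $n$. Let $\mathcal S$ be $(2^{(1+\delta)n},w)$-rich, and put $Z=d^{c'(1+w/n)}$. Suppose that a learner for $\mathcal S$ guarantees $\mathbf E[R_T]\le T/Z$ at some horizon $T$. Given $d,k,w,I,S_0,T$ and a satisfiable $\ell$-CNF formula on $n$ variables, one can find a satisfying assignment with probability at least $2^{-\delta n-1}$, using one run of the learner and additional time $TZ$.*

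The proofs are in Appendices D–F.

### 4.2 Lower bounds for uniform families

**Lemma 7.** *A uniform family with $N\ge2$ maximal members is*

*(a) $(N,k)$-rich;*

*(b) $(N,2\log_2N)$-rich, if these members are the bases of a matroid or the arc sets of the source–sink paths of a layered acyclic network;*

*(c) $\big(N^{1/L},\,4d^{1/L}(\log_2N)^{1-1/L}\big)$-rich, for every integer $L\ge1$;*

*(d) $(2^b,b)$-rich, for $b=\lceil\log N/\log(d+1)\rceil$.*

**Corollary 8.** *Assume non-uniform SETH, and fix $\epsilon,\gamma\in(0,1)$. For any sequence of uniform families with $N=d^{\omega(1)}$, there is no no-regret learner with overhead*

*(a) $N^{1-\epsilon}$, if $\log N=\omega(\sqrt{k\log d})$, and in particular if $N\ge2^{\Omega(k)}$;*

*(b) $N^{1-\epsilon}$, if the families are as in Lemma 7(b);*

*(c) $N^{(1-\epsilon)\gamma}$, if $N\ge2^{d^\gamma}$;*

*(d) $N^{(1-\epsilon)/\log_2(d+1)}$, if $N=d^{\omega(\log d)}$.*

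See Appendix G for the proofs. Part (a) applies to the family $\mathcal F$ of Section 3, which gives the first row of Table 2.

The reduction uses non-uniformity only to select a family of the right size and to supply its parameters. Ordinary randomized SETH therefore suffices against a single algorithm for an explicit sequence, such as the spanning trees or perfect matchings of complete graphs.

### 4.3 Lower bound in the presence of exempt assets

If some assets are exempt from the constraint, their weights can evaluate the hash function. The optimal exponent then holds for all uniform families.

**Theorem 9.** *Assume non-uniform SETH, and fix $\epsilon\in(0,1)$. Take any sequence of uniform families $\mathcal S\subseteq2^{[d]}$ with $N=d^{\omega(1)}$, and let $E$ be a set of $d^3$ further assets. Then $\{S\cup E\mid S\in\mathcal S\}$ has no no-regret learner with overhead $N^{1-\epsilon}$.*

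The proof is in Appendix H.

# Appendix

## A Proof of Lemma 1

Admissible functions have unboundedly many parameters. We replace them by polynomial minorants, which are few enough for a union bound.

**Minorants.** Let $\alpha=(1+C_2)^{-2}$, and define the seminorm $\|\mathbf v\|_f^2=\sum_ta_t(\mathbf r_t^\top\mathbf v)^2$. Every portfolio return lies in $[\min\{C_1,0\},C_2]$, where $\log(1+\cdot)$ has second derivative at most $-\alpha$. Hence

$$f\Big(\frac{\mathbf x+\mathbf x'}2\Big)\ge\frac{f(\mathbf x)+f(\mathbf x')}2+\frac\alpha8\|\mathbf x-\mathbf x'\|_f^2.\tag{2}$$

By the Weierstrass theorem, there is a polynomial $\psi$ such that $e=\log(1+\cdot)-\psi$ satisfies $|e''|\le\alpha/18$ on this interval. Let $D_0=\max\{2,\deg\psi\}$. For $\mathbf z\in\Delta^{[d]}$, put

$$P_{\mathbf z}(\mathbf x)=\mathbf c^\top\mathbf x+\sum_ta_t\Big[\psi(\mathbf r_t^\top\mathbf x)+e(\mathbf r_t^\top\mathbf z)+e'(\mathbf r_t^\top\mathbf z)\,\mathbf r_t^\top(\mathbf x-\mathbf z)\Big]-\frac\alpha{36}\|\mathbf x-\mathbf z\|_f^2.$$

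Taylor's theorem gives, on $\Delta^{[d]}$,

$$f(\mathbf x)-\frac\alpha{18}\|\mathbf x-\mathbf z\|_f^2\le P_{\mathbf z}(\mathbf x)\le f(\mathbf x).\tag{3}$$

The polynomial $P_{\mathbf z}$ has at most $(d+1)^{D_0}$ monomials, and its coefficients are bounded in terms of $C_1,C_2$ alone. Round each coefficient down to a multiple of $2^{-d}(d+1)^{-D_0}$. The result $\tilde P$ satisfies $P_{\mathbf z}-2^{-d}\le\tilde P\le P_{\mathbf z}$ on $\Delta^{[d]}$. Over all $f$ and $\mathbf z$, only $\exp(O(d^{D_0+1}))$ polynomials $\tilde P$ arise.

**The good event.** For each $\tilde P$, rank the sequences $\sigma\in[d]^p$ by the maximum of $\tilde P$ on $\Delta^{B_\sigma}$, breaking ties in a fixed way. The sample defining $\mathcal B$ misses the top $\lceil2^{-4s-2}d^p\rceil$ sequences with probability at most

$$\exp(-2^{s-2})\le\exp(-d^{D_0+2}/4).$$

With probability $1-o(1)$, it therefore meets the top set of every $\tilde P$. Assume this event.

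**Choice of $\mathbf z$.** Let $f$ and $\theta$ satisfy the hypothesis. Join $\sigma,\sigma'\in[d]^p$, allowing loops, if $F(B_\sigma\cap B_{\sigma'})\ge\theta$. For each edge, fix a point of $\Delta^{B_\sigma\cap B_{\sigma'}}$ at which $f\ge\theta$.

This graph has density at least $2^{-s}$. By two applications of Cauchy–Schwarz, independent uniform vertices $\sigma_1,\dots,\sigma_4$ form a closed walk with probability at least $2^{-4s}$. For such a walk, let $\mathbf x_{12},\mathbf x_{23},\mathbf x_{34},\mathbf x_{41}$ be the points on its edges. Put $\lambda_j=\|\mathbf x_{j-1,j}-\mathbf x_{j,j+1}\|_f$, with indices modulo $4$.

By cyclic symmetry, with probability at least $2^{-4s-2}$ the vertices form a closed walk in which $\lambda_1=\max_j\lambda_j$. Fix $\sigma_2,\sigma_3,\sigma_4$ so that this holds for at least a $2^{-4s-2}$ fraction of $\sigma_1$. Set $\mathbf z=\mathbf x_{23}$, which does not depend on $\sigma_1$.

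For each such $\sigma_1$, the midpoint $\bar{\mathbf x}=(\mathbf x_{41}+\mathbf x_{12})/2$ lies in $\Delta^{B_{\sigma_1}}$, and

$$\|\bar{\mathbf x}-\mathbf z\|_f\le\lambda_1/2+\lambda_2\le3\lambda_1/2.$$

By (2) and (3),

$$P_{\mathbf z}(\bar{\mathbf x})\ge\theta+\frac\alpha8\lambda_1^2-\frac\alpha{18}\cdot\frac94\lambda_1^2=\theta.$$

Thus the rounding $\tilde P$ of $P_{\mathbf z}$ reaches $\theta-2^{-d}$ on $\Delta^{B_\sigma}$ for every $\sigma$ in its top set. One of these sets $B_\sigma$ belongs to $\mathcal B$, and $f\ge\tilde P$. $\square$

## B Proof of Lemma 2

The string $(u_{i_1},\dots,u_{i_{2p}})$ belongs to $Y(\mathbf i)$, because the corresponding sequence of assets avoids $S_u$. Let $n_j$ count the elements of $Y(\mathbf i)$ that agree with this string in the first $j$ bits. Then $n_0=|Y(\mathbf i)|$ and $n_{2p}=1$. For uniform $\mathbf i$, we also have $\mathbf E|Y(\mathbf i)|\le2^{2p-s}$.

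Consider the prefix $\pi=(u_{i_1},\dots,u_{i_{j-1}})$, which does not depend on $i_j$. By the AM–GM and Jensen inequalities, the expected fraction of places in which $v^\pi$ agrees with $u$ is

$$\mathbf E_{\mathbf i}\Big[\frac1{2p}\sum_{j=1}^{2p}\frac{n_j}{n_{j-1}}\Big]\ge\mathbf E_{\mathbf i}\big[|Y(\mathbf i)|^{-1/(2p)}\big]\ge2^{-19/20}>0.517.$$

This fraction is therefore at least $0.51$ with probability at least $0.007/0.49>1/100$. In that case the list decoder returns $u$. $\square$

## C Proof of Theorem 3

(i) A uniform $\sigma\in[d]^p$ avoids $S_u$ with probability $2^{-p}$. The expected fraction of $\mathcal F$ contained in members of $\mathcal B$ is thus at most $2^{5s-p}=2^{-5s}$. Markov's inequality gives the claim.

(ii) Assume the event of Lemma 1. We first show that, in each round, the point played maximizes $f$ to within $4\epsilon$ with probability at least $1-\epsilon$. This is clear if $\epsilon<2^{-d}$, so let $\epsilon\ge2^{-d}$.

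Every $B\in\mathcal B$ satisfies $F(B)\le\theta-2\epsilon$. By Lemma 1, $G$ has density less than $2^{-s}$. Let $F^*=\max_{S\in\mathcal S}F(S)$.

- If $F^*\le\theta+\epsilon$, some $B\in\mathcal B$ already has $\tilde F(B)\ge F^*-4\epsilon$.
- Otherwise $F^*=F(S_u)$ for some $u\in\mathcal C$, and every $B_\sigma\supseteq S_u$ has $\tilde F(B_\sigma)\ge\theta$. By Lemma 2, $S_u\in\mathcal L$ with probability at least $1-\epsilon$.

We now apply Theorem 1 of [16]. It concerns any domain of $\ell_\infty$-diameter at most $1$ and losses that are $L$-Lipschitz in $\ell_1$. Suppose that each perturbed leader, with exponential perturbation $\boldsymbol\xi$ of rate $\eta$, is computed to within $\alpha'+\beta'\|\boldsymbol\xi\|_1$. The theorem bounds the expected regret by

$$O\big(\eta d^2L^2T+d(\beta'T+1)/\eta+\alpha'T+\beta'dLT\big).$$

In our case $L=O(1)$, $\alpha'=1/T$ and $\beta'=1/T^2$, so the bound is $O(d^{3/2}\sqrt T)$.

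It remains to account for the randomness of the decoder. Replacing each failed output by an exact maximizer changes the expected regret by $O(\epsilon T)$. The expected regret depends only on the marginal law of each $\mathbf x_t$. We may therefore use the same decoder bits in all rounds and condition on them, which makes the optimizer deterministic. $\square$

## D Proof of Lemma 4

Fix a rational $q\in[2^{-\delta/8},1)$. Put $\pi(b)=(1-q)q^b$ for $b=0,1,\dots$, and $c_0=(1-q)^2/2$. Choose $\gamma_0>0$ with $(8/c_0)^{\gamma_0}\le2^{\delta/2}$, which implies $4\gamma_0\le\delta$. Set

$$K=\lfloor\gamma_0n\rfloor,\qquad\nu=\lceil w/K\rceil,\qquad R=4\nu.$$

Color the elements of $I$ independently and uniformly with $K$ colors. For each color in turn, draw $b\sim\pi$, and then draw $b$ independent uniform affine forms over $\mathbb F_2$ in the coordinates of that color. The first $n$ forms in the resulting list define $(A_j,e_j)$, and only these need to be generated. Pad with zero forms if the list is too short.

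We may assume $|\mathcal U|=\lceil2^{(1+\delta)n}\rceil\le2^{2n}$.

**Light sets.** Call $U$ *light* if it has at most $R$ elements of each color. A set of size at most $\nu K$ is light with probability at least $4^{-K}$. To see this, we may take its size to be exactly $\nu K$. The count of the first color is binomial with integer mean $\nu$, which is then a median [12]. By Markov's inequality, the count lies in $[\nu,4\nu]$ with probability at least $1/4$. At most $\nu(K-1)$ elements then remain, and induction applies.

The light fraction of $\mathcal U$ thus has mean at least $4^{-K}$. Consequently, it is at least $8^{-K}$ with probability at least $8^{-K}$. Fix such a coloring.

**Claim.** *Let $\mathcal V$ be a nonempty family of sets that use only the last $i$ colors, and let $y'$ be an infinite binary string. With probability at least $c_0^i|\mathcal V|^{-\delta/4}$, the forms of these colors map some $V\in\mathcal V$ to a prefix of $y'$ of length at least $\log_2|\mathcal V|-i$.*

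The case $i=0$ is trivial. For $i\ge1$, partition $\mathcal V$ according to the intersection with the first of these colors. A class has *type $b$* if its size lies in $(2^{-b-1}|\mathcal V|,\,2^{-b}|\mathcal V|]$. Since $\sum_b\pi(b)=1$, the classes of some type $b$ contain at least a $\pi(b)$ fraction of $\mathcal V$. There are at least $\pi(b)2^b$ classes of that type.

With probability $\pi(b)$, this color receives exactly $b$ forms. Their values on distinct classes are then uniform and pairwise independent. Let $X$ count the classes of type $b$ that map to the first $b$ bits of $y'$. Then $\mathbf E X\ge\pi(b)$, and

$$\Pr[X>0]\ge\frac{(\mathbf EX)^2}{\mathbf E[X^2]}\ge\frac{\mathbf EX}{1+\mathbf EX}\ge\frac{\pi(b)}2.\tag{4}$$

Apply the induction hypothesis to one such class $\mathcal V'$, with this color deleted, and to the rest of $y'$. The total probability is at least

$$\frac{\pi(b)^2}2\,c_0^{i-1}\big(2^{-b}|\mathcal V|\big)^{-\delta/4}\ge c_0^i|\mathcal V|^{-\delta/4}.$$

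The prefix has length at least $b+\log_2|\mathcal V'|-(i-1)\ge\log_2|\mathcal V|-i$. This proves the claim.

Apply the claim with $i=K$ to the light sets, taking $y'$ to be $y$ followed by zeros. The prefix has length at least $(1+\delta)n-4K\ge n$. The overall probability is at least $(c_0/8)^K2^{-\delta n/2}\ge2^{-\delta n}$. Finally, each $A_j$ lies within one color, so $|U\cap A_j|\le R$ for light $U$. $\square$

## E Proof of Lemma 5

Make $g$ multilinear, delete its monomials of degree greater than $k$, and replace $D$ by $\min\{D,k\}$. On $k$-sets, a monomial of degree $j\le D$ equals $\binom{k-j}{D-j}^{-1}$ times the sum of its multilinear multiples of degree $D$. We can therefore compute rationals $c_J$ and an integer $\Lambda\ge1$ such that

$$g(S)=\sum_{J\subseteq S,\ |J|=D}c_J\quad(|S|=k),\qquad\sum_J|c_J|\le\Lambda\le d^{O(D)}.$$

**The market.** Fix rational constants $\mu$ and $\rho\in(0,1/2]$ such that $\mu\pm(1+\mu)\rho$ both lie in $[\max\{C_1,0\},C_2]$. For $\mathbf z\in\{-1,1\}^d$, write $z^J=\prod_{i\in J}z_i$. Put

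$$\phi(\mathbf z)=\frac{(-1)^D}\Lambda\sum_Jc_Jz^J,\qquad\beta=\frac1{18\Lambda}\Big(\frac\rho{2k}\Big)^D.$$

Draw $\mathbf z$ with density $1+\beta\phi$ relative to the uniform distribution, and let $\mathbf r=\mu\mathbf 1+(1+\mu)\rho\mathbf z$. To sample $\mathbf z$, choose $J$ with probability $\beta|c_J|/\Lambda$ and draw $\mathbf z$ uniformly subject to $z^J=(-1)^D\operatorname{sgn}c_J$. With the remaining probability, draw $\mathbf z$ uniformly.

Since $\mathbf r\ge\mathbf 0$, it suffices to consider portfolios with $\sum_ix_i=1$. For these, $f=\log(1+\mu)+f_0+\beta f_1$, where

$$f_0(\mathbf x)=\mathbf E_0[\log(1+\rho\mathbf z^\top\mathbf x)],\qquad f_1(\mathbf x)=\mathbf E_0[\phi(\mathbf z)\log(1+\rho\mathbf z^\top\mathbf x)],$$

and $\mathbf E_0$ refers to uniform $\mathbf z$.

**Equal weights.** Let $|S|=k$ and $\mathbf u=\mathbf 1_S/k$. The quantity $\mathbf E_0[z^J\log(1+\rho\mathbf z^\top\mathbf u)]$ vanishes unless $J\subseteq S$. For $J\subseteq S$, apply the identity $\frac12(\chi(1)-\chi(-1))=\frac12\int_{-1}^1\chi'$ in each coordinate of $J$. The quantity then equals $(-1)^{D-1}a$, where

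$$a=(D-1)!\,(\rho/k)^D\,\mathbf E\big[(1+\rho\boldsymbol\zeta^\top\mathbf u)^{-D}\big]\ge\Big(\frac{\rho}{2k}\Big)^D.$$

Here the $\zeta_i$ are independent, uniform on $[-1,1]$ for $i\in J$ and on $\{-1,1\}$ otherwise. By symmetry, neither $a$ nor $v=\log(1+\mu)+f_0(\mathbf u)$ depends on $J$ or $S$. Hence

$$f(\mathbf u)=v-\kappa g(S),\qquad\kappa=\beta a/\Lambda\ge18\beta^2.$$

**Other weights.** Let $\mathbf x\in\Delta^S$ have total weight $1$, and put $y=\rho\|\mathbf x-\mathbf u\|_2$. The gradient of $f_0$ at $\mathbf u$ is constant on $S$. Moreover, $\mathbf E_0[\mathbf z\mathbf z^\top]$ is the identity, and the argument of the logarithm stays in $[1/2,3/2]$. These facts give

$$f_0(\mathbf x)\le f_0(\mathbf u)-\tfrac29y^2,\qquad|f_1(\mathbf x)-f_1(\mathbf u)|\le2y,$$

where the second bound also uses $|\phi|\le1$. Therefore

$$f(\mathbf x)-f(\mathbf u)\le2\beta y-\tfrac29y^2\le\tfrac92\beta^2\le\kappa/4.\qquad\square$$

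## F Proof of Theorem 6

Richness implies $n\le d$. Sample $(A_j,e_j)$ as in Lemma 4, and define

$$L_j(S)=|(S\triangle S_0)\cap A_j|,\qquad h_j(S)=(e_j+L_j(S))\bmod2.$$

Each $L_j$ is an affine function of $\mathbf 1_S$ with integer coefficients. To the literal "variable $j$ equals $b$", associate the polynomial $\prod_a(L_j-a)^2$, where $a$ ranges over the elements of $\{0,\dots,R\}$ with $e_j+a\equiv b\pmod2$. Multiply these polynomials within each clause, and let $g$ be the sum over the at most $(2n+1)^\ell$ distinct clauses.

The degree of $g$ is at most $D=\ell(R+2)=O(1+w/n)$, and its coefficients have absolute sum $d^{O(D)}$. Its values on sets are nonnegative integers. If $g(S)=0$, then every clause has a literal that is true under $h(S)$. Conversely, $g(S)=0$ whenever $h(S)$ satisfies the formula and all $L_j(S)\le R$.

By Lemma 4, with probability at least $2^{-\delta n}$, some $k$-set in $\mathcal S$ is a zero of $g$. Condition on such a hash function.

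Run the learner on independent samples from the market of Lemma 5. Enlarge each $S_t$ to a $k$-set if necessary, and test the assignment $h(S_t)$. Let $P$ be the probability that all $T$ tests fail. By (1), the benchmark earns at least $Tv$ in expectation. Since $\mathbf r_t$ is independent of $(S_t,\mathbf x_t)$, the learner earns at most $v+\kappa/4-\kappa P$ per round in expectation. Thus

$$\mathbf E[R_T]\ge T\kappa\,(P-1/4).\tag{5}$$

Choose $c'$ so that $Z\ge4/\kappa$ and $Z$ covers the cost of construction, sampling and testing. Then $P\le1/2$. $\square$

## G Proofs of Lemma 7 and Corollary 8

*Proof of Lemma 7.* Here "member" means maximal member.

(a) Take $I=[d]$ and $S_0=\emptyset$.

(b) For a matroid, take $I=[d]$ and any basis $S_0$. If $S$ is a basis, each subset of $S\setminus S_0$ extends to a basis by adding elements of $S_0$. These bases are distinct, so $|S\triangle S_0|=2|S\setminus S_0|\le2\log_2N$.

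For a network, mark at each vertex one outgoing arc that begins the largest number of paths to the sink. Let $I$ be the set of unmarked arcs, and let $S_0=\emptyset$. A path is determined by its unmarked arcs. Each of them at least halves the number of possible continuations, so there are at most $\log_2N$ of them.

(c) Put $H=\log_2N\le d$, $b=\lceil(d/H)^{1/L}\rceil$ and $w=2Hb\le4d^{1/L}H^{1-1/L}$. Set $I_L=[d]$.

For $j=L-1,\dots,1$, choose $I_j\subseteq I_{j+1}$ of size at most $\lceil|I_{j+1}|/b\rceil$ that meets every set $(S\triangle S')\cap I_{j+1}$ of size greater than $w$, where $S,S'$ are members. Such a choice exists, since a random sample fails with probability at most $N^2e^{-w/b}<1$. We obtain $|I_1|\le\lceil d/b^{L-1}\rceil\le w$. Set $I_0=\emptyset$.

For every $j<L$, members that agree on $I_j$ now differ in at most $w$ elements of $I_{j+1}$. The intersections with $I_0,\dots,I_L$ form a tree of depth $L$ with $N$ leaves. Some node, say at depth $j$, has at least $N^{1/L}$ children. Take $I=I_{j+1}$, and let $S_0$ be a member below that node.

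(d) By the Sauer–Shelah lemma, a family that shatters no $b$-set has at most $(d+1)^{b-1}<N$ members. Take a shattered $b$-set as $I$, and $S_0=\emptyset$. $\square$

*Proof of Corollary 8.* In each case, the corresponding part of Lemma 7 gives $(M,w)$ such that the stated overhead is at most $M^{1-\epsilon}$ and

$$(1+w/\log M)\log d=o(\log M).\tag{6}$$

This is immediate for (a), (b) and (d). For (c), take $L=\lfloor1/\gamma\rfloor$. Then $M\ge N^\gamma$ and $d\le(\log_2N)^{1/\gamma}$. Since $L>1/\gamma-1$, we get $w\le(\log N)^{2-\Omega(1)}$, which yields (6).

Suppose that such a learner exists, and fix any $\ell$. Put $\delta=\epsilon/4$ and $n=\lfloor\log_2M/(1+\delta)\rfloor$. By (6), both $d$ and the number $Z$ of Theorem 6 are $2^{o(n)}$. The learner therefore satisfies $\mathbf E[R_T]\le T/Z$ for some $T=2^{o(n)}$. Repeating the reduction $O(2^{\delta n})$ times solves $\ell$-SAT in time

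$$2^{\delta n+o(n)}M^{1-\epsilon}\le2^{(1-\epsilon/2)n}$$

for infinitely many $n$. This contradicts the hypothesis. $\square$

## H Proof of Theorem 9

Fix $\ell$, and let $n=\lfloor\log_2N\rfloor\le d$. By the sparsification lemma [10], an $\ell$-CNF formula can be converted in time $2^{\epsilon n/2}\mathrm{poly}(n)$ into a disjunction of at most $2^{\epsilon n/2}$ such formulas with $O(n)$ clauses each. Consider one of them, and draw a uniform affine map $h:\mathbb F_2^d\to\mathbb F_2^n$. If the formula is satisfiable, the second-moment bound in (4) shows that, with probability at least $1/2$, some maximal member of $\mathcal S$ hashes to a satisfying assignment.

**A linear system.** Associate a variable $y_i\ge0$ with each asset, using $E$ for auxiliary variables. Compute each bit of $h(y_1,\dots,y_d)$ by a chain of at most $d$ XOR gates that starts from a constant. Describe a gate $c=a\oplus b$ by

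$$|a-b|\le c\le\min\{a+b,\ 2-a-b\}.$$

Require the literals of each clause to sum to at least $1$, and convert all inequalities to equations with slack variables. This uses $O(d^2)$ assets of $E$. One more asset absorbs unused weight, so that we may impose $\sum_iy_i=Y:=(\ell+2)d^3$.

Let $Q(\mathbf y)$ be $\sum_{i\le d}(y_i-1)^2$ plus the sum of the squared residuals of the equations. If $\mathbf y$ is supported in $S\cup E$ with $|S|=k$, then $Q(\mathbf y)\ge d-k$. Equality is attainable when $h(S)$ satisfies the formula.

Conversely, suppose that $Q(\mathbf y)\le d-k+\zeta^2$, where $\zeta=1/(4\ell d)$. Each input is then within $\zeta$ of its value in $\mathbf 1_S$, and each gate increases the error by at most $2\zeta$. Under $h(S)$, the literals of every clause therefore sum to at least $1-\zeta-2\ell d\zeta>0$. Hence $h(S)$ satisfies the formula.

**The market.** On $\sum_ix_i=1$, we can write $Q(Y\mathbf x)=\sum_{j=1}^m(\mathbf a_j^\top\mathbf x)^2$, where $m$ and all $\|\mathbf a_j\|_\infty$ are at most $\mathrm{poly}(d)$. With $\mu$ as in Appendix E, let $\mathbf r=\mu\mathbf 1\pm(1+\mu)\lambda\mathbf a_j$ for a uniform index $j$ and a uniform sign. Then

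$$f(\mathbf x)=\log(1+\mu)-\frac{\lambda^2}{2m}Q(Y\mathbf x)+O\Big(\lambda^4\max_j\|\mathbf a_j\|_\infty^4\Big).$$

Put $\kappa=\lambda^2\zeta^2/(2m)$. Choose $\lambda=1/\mathrm{poly}(d)$ so that the error term is at most $\kappa/8$ and $\mathbf r\in[\max\{C_1,0\},C_2]^d$. Set

$$v=\log(1+\mu)-\frac{\lambda^2(d-k)}{2m}-\frac\kappa8.$$

If $h(S)$ satisfies the formula, then $v\le F(S\cup E)\le v+\kappa/4$. Otherwise $F(S\cup E)\le v+\kappa/4-\kappa$. Thus (5) holds again. Whenever some maximal member hashes to a satisfying assignment, a no-regret learner reveals one with probability at least $1/2$ within $T=\mathrm{poly}(d)$ rounds.

With overhead $N^{1-\epsilon}$ and a constant number of repetitions, this solves $\ell$-SAT in time $2^{(1-\epsilon/2+o(1))n}$ for every $\ell$ and infinitely many $n$. This contradicts the hypothesis. $\square$
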